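# Universality of LUNA Attention: A Sharp Head-Dimension Threshold and a Classification of the Approximable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

LUNA is a linear attention mechanism whose features are learned functions of one-dimensional projections, multiplied by a learned scalar envelope. Its approximation theorem covers positive-definite kernels of the form $h(x)k'(x-y)h(y)$. We extend that theorem in two ways and prove a converse to each extension.

First, we take the affine query and key maps of the attention head into account. For tokens in $\mathbb R^d$, LUNA approximates *every* continuous kernel if and only if the head dimension is at least $2d-1$. Below this threshold the approximable kernels are nowhere dense, even among positive-definite kernels and with unlimited width.

Second, in the original setting, we classify locally all uniform limits of LUNA kernels. They form two explicit families, the first of which strictly contains the previously known class. As an application, the only entire dot-product kernels approximable on a ball are $\alpha+\beta\,x\cdot y$ and $\alpha\cosh(\lambda x\cdot y)+\beta\sinh(\lambda x\cdot y)$.

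## 1 Introduction

Linear attention replaces the softmax similarity by an inner product $\phi(x)\cdot\phi(y)$ of finite feature vectors, which makes the cost linear in the sequence length [2, 3]. When $\phi$ is trained, its parametrization limits the similarities that a head can express.

Shahbazi et al. [1] proposed LUNA, which learns the projections, a bank of scalar channel functions, and a tokenwise envelope. Their main theoretical result combines a parametrization bound with a sampling bound [1, Propositions 2 and 3]. Under regularity assumptions, it shows that a *multiplicatively decomposable* kernel $h(x)k'(x-y)h(y)$ can be approximated on a compact set. The failure probability is exponentially small in the number of Gaussian projections.

We ask how far the decomposability assumption can be relaxed. The difficulty is the envelope. It makes the model class nonconvex, and along an approximating sequence it may blow up, vanish or oscillate. Restrictions that hold for each fixed envelope therefore need not survive in the limit.

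**Contributions.**

- We remove decomposability, positive definiteness and symmetry, at the price of head dimension $2d-1$. We prove that no smaller head dimension suffices (Theorem 1).
- Without query and key maps, we give a necessary and sufficient condition for local approximability. It applies to all continuous kernels and assumes no bound on the envelopes (Theorem 2).
- For entire kernels we prove a global dichotomy, and we determine the approximable dot-product kernels (Corollaries 1 and 2).
- All positive results hold with Gaussian projections, one channel, and exponentially small failure probability (Proposition 1).

## 2 Related Work

### 2.1 Feature Maps and Kernel Universality

Random Fourier features [4] treat shift-invariant kernels, and Performer [3] gives positive features for the softmax kernel. On a sphere, every dot-product kernel with nonnegative Taylor coefficients is the kernel of one hidden layer with a suitable activation [5, 6]. Recent architectures learn the frequencies [7] or a bivariate spectral density [8]. Rux, Hertrich and Neumayer [9] measure the expressivity of additive kernels by how many tokens they can distinguish.

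Inner products of general neural networks are universal [10, 11, 12]. In those results each feature can approximate an arbitrary multivariate function. A LUNA feature depends on a single projection, apart from the common envelope, so they do not apply.

### 2.2 Ridge Functions

A *ridge function* has the form $f(\theta\cdot x)$. Three established ideas enter our proofs.

- A polynomial that vanishes on the available directions gives a differential equation for ridge sums [13]. Here it is John's ultrahyperbolic equation [14].
- Sums of ridge functions acquire new limits when their directions merge [15].
- Counting sign patterns of polynomials [16] gives lower bounds for ridge approximation [17, 18].

We also use the stopping-time argument of John and Nirenberg [19], in the form studied by Strömberg [20].

### 2.3 Positioning

The closest result is that of [1], which is a sufficient condition. We know of no earlier converse that allows a learned envelope, and of no earlier determination of the head dimension needed for universality.

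## 3 Approximating Kernels with LUNA Features

### 3.1 Preliminaries: LUNA Kernels

Throughout, $d\ge2$. The LUNA feature map is

$$\phi(x)=\frac{h(x)}{\sqrt m}\,\big[\psi_\ell(w_i\cdot x+b_i)\big]_{i\le m,\ \ell\le L},\tag{1}$$

with $h$ and $\psi_\ell$ continuous. We include the biases $b_i$, as the implementation in [1] does. The kernel $\hat k(x,y)=\phi(x)\cdot\phi(y)$ has the form

$$\hat k(x,y)=h(x)h(y)\sum_{j=1}^J f_j(\theta_j\cdot x)f_j(\theta_j\cdot y),\qquad|\theta_j|=1,\tag{2}$$

with continuous profiles $f_j$. A kernel is *approximable* on a compact set $K$ if it is a uniform limit on $K\times K$ of kernels (2). This notion already yields a sampling guarantee.

**Proposition 1 (Sampling).** *Let $k$ be approximable on $K$ and let $\varepsilon>0$. There are one-hidden-layer ReLU networks $h,\psi$ with $L=1$, a Borel function $b$, and constants $C,c>0$ with the following property. For every $m$, if $w_i\sim\mathcal N(0,I)$ are independent and $b_i=b(w_i)$, then*

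$$\mathbb P\Big(\sup_{K\times K}|k-\hat k|>\varepsilon\Big)\le Ce^{-cm}.$$

*If $k$ is a limit of kernels (2) with $h>0$ and $f_j\ge0$, the features can be taken nonnegative on $K$.*

**Remark 1.** Gaussian sampling needs the biases, even for the shift-invariant kernel $e^{-(x_1-y_1)^2}$ on the unit ball. The ratio $\hat k(0,x)^2/(\hat k(0,0)\hat k(x,x))$ does not involve $h$, and for $b=0$ it has the same law at $x=e_1$ and $x=e_2$. Its target values are $e^{-2}$ and $1$. The formal statements in [1] avoid this issue by assuming a Gaussian representation of the kernel [1, Assumption 1(6)].

### 3.2 The Universality Threshold

A head of dimension $r$ computes queries and keys by affine maps $A,A':\mathbb R^d\to\mathbb R^r$, and applies one feature map (1) on $\mathbb R^r$ to both. Let $\mathcal A_r$ be the closure in $C(K\times K)$ of all kernels $\phi(Ax)\cdot\phi(A'y)$.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact with nonempty interior.*

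*(a) If $r\ge2d-1$, then $\mathcal A_r=C(K\times K)$. One pair $A,A'$ serves for all targets, and one may take $L=1$ and $b_i=0$. Nonnegative kernels are approximated with nonnegative features.*

*(b) If $r\le2d-2$, then $\mathcal A_r$ is nowhere dense in $C(K\times K)$. Its positive-definite members are nowhere dense among the continuous positive-definite kernels.*

Proposition 1, applied on $AK\cup A'K$, converts (a) into a statement about Gaussian projections with biases. The high-probability conclusion of [1] thus extends to every continuous kernel.

*Overview of the proof (Section B).* Part (a) is a direct construction. In (b), the query and key spaces share a plane, which forces an integral identity over the boundaries of any two squares. The identity is weighted by the unknown envelope, but rotating each square makes it uniformly well conditioned. Placing $n$ squares on each side then gives $n^2$ constraints on $O(n)$ unknowns.

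**Remark 2.** We prove (b) with separate envelopes and channels for queries and keys, so it also applies to normalized attention. Let $k>0$, and suppose the two-key weights $k(x,y)/(k(x,y)+k(x,y_0))$ can be approximated uniformly. Then so can $k(x,y)/k(x,y_0)$, and a change of the query envelope approximates $k$ itself.

### 3.3 The Approximable Kernels

We return to the setting of [1], in which $A=A'=I$.

**Definition 1.** A kernel is *admissible* on an open set $U$ if

$$k(x,y)=h(x)h(y)\,\mathbb E[F(x)F(y)]\qquad(x,y\in U),$$

where $h$ and the expectation are continuous, and $F$ is a jointly measurable random function of one of two types.

**(I) Ridge type.** Almost surely, $F(x)=f(\theta\cdot x)/u(x)$ for almost every $x$. The direction $\theta$ and the profile $f$ depend on the realization. The function $u>0$ is deterministic and locally integrable.

**(II) Exponential type.** In fixed orthonormal coordinates $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, for each $x\in U$,

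$$F(x)=f(t)\,e^{\gamma(t)\,a\cdot z}\quad\text{almost surely.}$$

The profile $f$ and the vector $a$ are random. The function $\gamma$ is deterministic and continuous.

**Theorem 2.**

*(a) A kernel admissible on $U$ is approximable on every compact subset of $U$.*

*(b) If $k$ is approximable on $K$, then it is admissible near every point of a dense open subset of the interior of $K$.*

*In particular, a kernel is approximable on some ball if and only if it is admissible on some ball.*

By Bochner's theorem, type (I) with $u=1$ contains every $h(x)k'(x-y)h(y)$ with $h,k'$ continuous and $k'$ positive definite. It also contains $1+x\cdot y$. This kernel is not decomposable, since $k(x,y)^2/(k(x,x)k(y,y))$ is not a function of $x-y$.

Type (II) contains $\kappa(t,t')e^{z\cdot z'}$ for every continuous positive-definite $\kappa$. To see this, take $\gamma=1$, $h=e^{-|z|^2/2}$, and $a$ standard Gaussian and independent of $f$.

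*Overview of the proof (Section C).* The normalized features of an approximating sequence converge in law along a subsequence. If two directions survive, the rescaled envelopes converge locally in measure, and the limit has type (I). If all directions merge, an identity from which the envelope cancels forces type (II).

**Corollary 1.** *Let $k$ be positive definite on $\mathbb R^d$ and extend to an entire function on $\mathbb C^{2d}$. Either $k$ is approximable on no ball, or there is a nonzero entire function $Z$ such that $k$ is approximable on every compact set that avoids the zeros of $Z$.*

**Corollary 2.** *Let $g$ be entire with nonnegative Taylor coefficients. If*

$$g(\sigma)=\alpha+\beta\sigma\qquad\text{or}\qquad g(\sigma)=\alpha\cosh\lambda\sigma+\beta\sinh\lambda\sigma\qquad(\alpha,\beta\ge0,\ \lambda>0),$$

*then $g(x\cdot y)$ is approximable on every compact set. Otherwise it is approximable on no ball.*

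So the softmax kernel is approximable, while none of its Taylor polynomials of degree at least two is. On a sphere, by contrast, all these kernels are attainable [5, 6].

## 4 Conclusion

LUNA attention is universal exactly from head dimension $2d-1$ onward. Its feature map alone approximates, locally, exactly the kernels of ridge and exponential type. These results concern unlimited width and give no rate in $\varepsilon$. Theorem 2(b) also leaves the kernel undescribed on a nowhere dense set.

# Supplementary Material

## A Proof of Proposition 1

One-hidden-layer ReLU networks are dense in $C(K)$ [21]. We may therefore assume that $k$ has the form (2), with $h$ such a network and each $f_j$ piecewise linear. These replacements can preserve $h>0$ on $K$ and $f_j\ge0$.

Let $K\subset\{|x|\le R\}$ and $S=(J+1)R$. Let $U_j$ be the ball of radius $\rho<1/2$ about $j\theta_j$, and let $\pi_j>0$ be its Gaussian measure. These balls are disjoint. Put $b=3jS$ on $U_j$ and $b(w)=-R|w|$ elsewhere.

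Choose a continuous piecewise linear $\psi$ that vanishes on $(-\infty,0]$ and satisfies

$$\psi(3jS+s)=\pi_j^{-1/2}f_j(s/j)\qquad(|s|\le S).$$

It is a one-hidden-layer ReLU network, and it can be taken nonnegative if the $f_j$ are. On $K\times K$,

$$\hat k(x,y)=h(x)h(y)\sum_j\frac1{m\pi_j}\sum_{i:\,w_i\in U_j}f_j(w_i\cdot x/j)\,f_j(w_i\cdot y/j).$$

Let $N_j$ count the $w_i$ in $U_j$. By uniform continuity, there are $\rho,\eta>0$ such that the error is at most $\varepsilon$ whenever $|N_j/(m\pi_j)-1|\le\eta$ for all $j$. By Hoeffding's inequality, this fails with probability at most $2\sum_je^{-2m\eta^2\pi_j^2}$. ∎

## B Proof of Theorem 1

### B.1 Head Dimension $2d-1$ Suffices

By padding with zeros we may take $r=2d-1$. Let $K\subset\{|x|\le R\}$, write $x=(x_1,x')$, and set

$$Ax=(x_1+2R,\ x',\ 0),\qquad A'y=(y_1-2R,\ 0,\ y').$$

The sets $AK$ and $A'K$ are disjoint. For a finite $\delta$-net $\{c_i\}\subset K$, define

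$$\chi_i(x)=e^{-N|x-c_i|^2}\Big/\sum_je^{-N|x-c_j|^2}.$$

If $x\in K$ and $|x-c_i|>2\delta$, then $\chi_i(x)\le e^{-3N\delta^2}$. Hence any continuous $k$ is uniformly approximated by

$$\sum_{i,j}k(c_i,c_j)\chi_i(x)\chi_j(y),\tag{3}$$

on taking $\delta$ small and then $N$ large.

Write $c_i+2Re_1=\lambda_i(1,v_i)$, where $\lambda_i\ge R$ and $|v_i|\le1$. Put $\ell_i(x)=x_1+v_i\cdot x'$, so that $|\ell_i|\le\sqrt2R$ on $K$. Then

$$\chi_i(x)=H(x)E_i(\ell_i(x)),\qquad E_i(s)=e^{2N\lambda_is-N|c_i|^2},$$

with a continuous $H>0$ that does not depend on $i$. For $w_{ij}=(1,v_i,v_j)$,

$$w_{ij}\cdot Ax=2R+\ell_i(x)\in[\tfrac R2,\tfrac{7R}2],\qquad w_{ij}\cdot A'y=-2R+\ell_j(y)\in[-\tfrac{7R}2,-\tfrac R2].$$

Choose a continuous $f_{ij}(s)$ equal to $k(c_i,c_j)E_i(s-2R)$ on the first interval and to $E_j(s+2R)$ on the second. Choose a continuous $h>0$ with $h\circ A=h\circ A'=H$ on $K$. The resulting kernel (2), evaluated at $(Ax,A'y)$, equals (3). If $k\ge0$, we can take $f_{ij}\ge0$.

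Finally, enumerate the $w_{ij}$ and multiply the $n$-th by $10^n$. The intervals $\pm10^n[R/2,7R/2]$ are pairwise disjoint, so one channel realizes all the profiles without biases. ∎

### B.2 An Identity That Holds for Every Envelope

Let $r\le2d-2$. We treat the larger class

$$\hat k(x,y)=h_1(x)h_2(y)\,S(x,y),\qquad S(x,y)=\sum_jf_j(w_j\cdot Ax)\,g_j(w_j\cdot A'y),\tag{4}$$

in which all functions are continuous.

**Lemma 1.** *There is a nonzero $d\times d$ matrix $M$ of rank at most two such that $\sum_{i,j}M_{ij}\partial_{x_i}\partial_{y_j}S=0$ whenever the profiles are smooth.*

*Proof.* Let $A_0,A_0'$ be the linear parts of $A,A'$. We need $w^\top A_0MA_0'^\top w=0$ for all $w$. If either map kills some $v\ne0$, take $M=vv^\top$.

Otherwise their ranges meet in dimension at least $2d-r\ge2$. Choose independent $v_1,v_2$ and independent $v_1',v_2'$ with $A_0v_i=A_0'v_i'$, and take $M=v_1v_2'^\top-v_2v_1'^\top$. ∎

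Let $\Pi\subset\mathbb R^d$ be a two-dimensional subspace, and let $u>0$ be continuous on $\{|\xi|\le2\}$. An orthonormal basis $(e_1,e_2)$ of $\Pi$ defines the square $\{s_1e_1+s_2e_2:|s_1|,|s_2|\le1\}$. Let $\nu_i$ be the signed measure on the two edges $s_i=\pm1$ with density $s_iu$ with respect to length. Let $m_i>0$ be its total variation, and put $p_i=m_i^{-1}\int\xi\,d\nu_i$.

**Lemma 2 (Balanced squares).** *For some orthonormal basis of $\Pi$, we have $p_1\perp p_2$ and $|p_1|,|p_2|\ge1$.*

*Proof.* Let $c_i$ be the mean of $s_1s_2$ under $|\nu_i|/m_i$. Then $p_1=e_1+c_1e_2$ and $p_2=c_2e_1+e_2$. Thus $|p_i|\ge1$ and $p_1\cdot p_2=c_1+c_2$.

A quarter turn of the basis preserves the square, exchanges the two pairs of edges, and reverses the sign of $s_1s_2$. It therefore reverses the sign of $c_1+c_2$. By continuity, this sum vanishes at some angle. ∎

Let $\mathcal Z$ be the set of the $2d^2$ matrices of size $d\times d$ with one entry $\pm1$ and all other entries zero.

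**Lemma 3.** *There is $n=n(d)$ with the following property. Let $B_a,B_b'\subset K$, for $a,b\le n$, be disjoint closed balls of radius $2\rho$ with centers $x_a,y_b$. Use the coordinates $\xi=(x-x_a)/\rho$ and $\eta=(y-y_b)/\rho$ on them. Let $\kappa_{ab}$ be real numbers with $|\kappa_{ab}|\ge5\delta>0$. Then there is an array $(Z_{ab})\in\mathcal Z^{n\times n}$ such that every kernel satisfying*

$$k(x,y)=\kappa_{ab}+\delta\,\xi^\top Z_{ab}\,\eta\quad\text{on each }B_a\times B_b'\tag{5}$$

*has uniform distance at least $\delta/(3d)$ from every kernel (4).*

*Proof.* Call an array *good* if some $k$ satisfying (5) and some $\hat k$ of the form (4) have $\|k-\hat k\|_\infty<\delta/(3d)$. We count the good arrays.

Fix such $k$ and $\hat k$. On $B_a\times B_b'$ we have $|k|\ge\delta$, so $h_1$ has no zero on $B_a$ and $h_2$ has none on $B_b'$. Choose planes $\Pi$ and $\Pi'$ containing the column space and the row space of $M$, respectively. Apply Lemma 2 to $1/|h_1|$ on each $B_a$ with the plane $\Pi$, and to $1/|h_2|$ on each $B_b'$ with the plane $\Pi'$. Below, unprimed objects depend only on $a$ and primed objects only on $b$.

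Integrating Lemma 1 over the product of the two squares gives

$$\sum_{i,j=1}^2(e_i^\top Me_j')\iint\hat k\,d\nu_i\,d\nu_j'=0.\tag{6}$$

This is an identity for the values of $S$ on the edges, so it extends from smooth to continuous profiles by uniform approximation.

Put $N_{ij}=m_im_j'\,e_i^\top Me_j'$ and $Y_{ab}=\sum_{i,j}N_{ij}p_ip_j'^\top$. Then $N\ne0$. By Lemma 2, the four matrices $p_ip_j'^\top$ are orthogonal and have Frobenius norm at least one. Hence

$$0<\sum_{i,j}|N_{ij}|\le2\|N\|_F\le2\|Y_{ab}\|_F.$$

We can factor $Y_{ab}=X_a^\top X_b'$, where

$$X_a=\sum_im_ie_ip_i^\top,\qquad X_b'=M\sum_jm_j'e_j'p_j'^\top.$$

Set also $\alpha_a=\sum_i\nu_i(\mathbb R^d)e_i$ and $\alpha_b'=M\sum_j\nu_j'(\mathbb R^d)e_j'$. Replacing $\hat k$ by $k$ in (6) gives

$$\big|\kappa_{ab}\,\alpha_a\cdot\alpha_b'+\delta\langle Y_{ab},Z_{ab}\rangle\big|\le\frac{\delta}{3d}\sum_{i,j}|N_{ij}|<\frac\delta d\|Y_{ab}\|_F.\tag{7}$$

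Now regard the $v=2n(d^2+d)$ entries of all $X_a,X_b',\alpha_a,\alpha_b'$ as free variables. Consider the $s=2d^2n^2$ quartic polynomials

$$P_{abZ}=\frac{\delta^2}{d^2}\|X_a^\top X_b'\|_F^2-\big(\kappa_{ab}\,\alpha_a\cdot\alpha_b'+\delta\langle X_a^\top X_b',Z\rangle\big)^2,\qquad Z\in\mathcal Z.$$

By (7), each good array has a point at which $P_{abZ_{ab}}>0$ for all $a,b$.

On the other hand, at every point and for every $(a,b)$, some $Z$ has $P_{abZ}\le0$. Indeed, the largest entry of a $d\times d$ matrix $Y$ has modulus at least $\|Y\|_F/d$, and the sign of $Z$ is free. So each sign pattern of the polynomials accounts for at most $(2d^2-1)^{n^2}$ good arrays.

Warren's theorem, in the form of [22, Corollary 2.1], states that $s\ge v$ polynomials of degree at most $\Delta$ in $v$ real variables have at most $(8e\Delta s/v)^v$ sign patterns in $\{-,0,+\}^s$. For $n\ge2$, the number of good arrays is therefore at most

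$$(32en)^{2n(d^2+d)}\,(2d^2-1)^{n^2}.$$

For large $n$ this is smaller than the number $(2d^2)^{n^2}$ of all arrays. ∎

### B.3 Nowhere Density

Since $\mathcal A_r$ is closed, it suffices to move any given $k_0$ out of it by an arbitrarily small perturbation that preserves positive definiteness.

After adding a small positive constant, we may assume $k_0(x_0,x_0)\ne0$ at an interior point $x_0$. Choose $2n$ distinct interior points $x_a,y_b$ so close to $x_0$ that every $\kappa_{ab}=k_0(x_a,y_b)$ is nonzero.

For small $\rho$ there is a continuous map $T:K\to K$ that collapses each of the balls $B_a,B_b'$ to its center and moves no point by more than $3\rho$. The kernel $k_1(x,y)=k_0(Tx,Ty)$ is close to $k_0$ and equals $\kappa_{ab}$ on $B_a\times B_b'$.

Take $\delta$ small and let $(Z_{ab})$ be the array from Lemma 3. If $\xi^\top Z_{ab}\eta=\pm\xi_i\eta_j$, choose a continuous $G_{ab}$ with $|G_{ab}|\le2$ that equals $\xi_i$ on $B_a$, equals $\pm\eta_j$ on $B_b'$, and vanishes on the other balls. Then

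$$k(x,y)=k_1(x,y)+\delta\sum_{a,b}G_{ab}(x)G_{ab}(y)$$

satisfies (5), so $k\notin\mathcal A_r$. It lies within $4n^2\delta$ of $k_1$. Each of the three modifications preserves positive definiteness. ∎

## C Proof of Theorem 2

### C.1 Admissible Kernels Are Approximable

A continuous envelope preserves approximability, so let $h=1$. The map $x\mapsto F(x)\in L^2(\mathbb P)$ is continuous.

We use the strong law of large numbers in $C(K\times K)$. If $G$ is a random element of $C(K)$ with $\mathbb E\|G\|_\infty^2<\infty$, then $\mathbb E[G(x)G(y)]$ is a uniform limit of finite averages of $G_j(x)G_j(y)$, where the $G_j$ are realizations of $G$.

**Type (I).** Let $\varrho\ge0$ be a continuous mollifier supported in a small ball, and put $G=\varrho*(uF)$ on $K$. Then $G(x)/(\varrho*u)(x)$ is a weighted average of values of $F$ near $x$. As the ball shrinks, it tends to $F(x)$ in $L^2(\mathbb P)$, uniformly on $K$.

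Local integrability of $u$ and Minkowski's inequality give $\mathbb E\|G\|_\infty^2<\infty$. Moreover,

$$G(x)=\int\varrho(v)f(\theta\cdot x-\theta\cdot v)\,dv$$

is almost surely a continuous function of $\theta\cdot x$ on $K$. The law of large numbers gives kernels (2) with envelope $1/(\varrho*u)$.

**Type (II).** By Dini's theorem, $\mathbb E[F(x)^2\mathbf 1_{|a|>N}]\to0$ uniformly on $K$. We may thus assume that $a$ is bounded. Then $t\mapsto f(t)=F(t,z)e^{-\gamma(t)a\cdot z}$ is continuous in $L^2(\mathbb P)$.

Approximate $f$ by $\sum_l\chi_l(t)f(t_l)$ for a finite partition of unity $(\chi_l)$, and apply the law of large numbers. This reduces the problem to finitely many features $f_j(t)e^{\gamma(t)a_j\cdot z}$ with continuous $f_j$.

Extend $\gamma$ and the $f_j$ continuously from the projection of $K$ to $\mathbb R$, and let $\Gamma'=\gamma$. As $\delta\to0$,

$$e^{-\Gamma(t)/\delta}\cdot\Big[f_j(s)e^{\Gamma(s)/\delta}\Big]_{s=t+\delta a_j\cdot z}\ \longrightarrow\ f_j(t)e^{\gamma(t)a_j\cdot z}$$

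uniformly on $K$. The first factor is a common envelope and the second is a ridge function. ∎

### C.2 Limits of Features

For part (b), it suffices to show that every ball $B$ with $\bar B\subset K$ contains an open set on which $k$ is admissible. This is trivial if $k$ vanishes on $B\times B$. Otherwise, since $k$ is positive definite and continuous, we can shrink $B$ so that $k>0$ on $\bar B\times\bar B$.

Let kernels $k_n$ of the form (2) converge to $k$. For large $n$ their envelopes $h_n$ have no zeros on $\bar B$. Put $u_n=1/|h_n|$, and rescale so that $\int_Bk_n(x,x)\,dx=\int_Bk(x,x)\,dx=1$.

**Lemma 4.** *After passing to a subsequence, there is a random pair $(\theta,F)\in\mathbb S^{d-1}\times L^2(B)$ with $\|F\|=1$ and the following properties.*

*(i) $F$ has a jointly measurable version with $k(x,y)=\mathbb E[F(x)F(y)]$ for all $x,y\in B$.*

*(ii) Almost every realization is the limit of pairs $(\theta_n,F_n)$ with $F_n(x)=f_n(\theta_n\cdot x)/u_n(x)$ and $f_n$ continuous.*

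*Proof.* Write $k_n=\sum_jF_{nj}\otimes F_{nj}$, where $u_nF_{nj}$ is a nonzero ridge function with direction $\theta_{nj}$. Let $P_n$ be the probability measure with mass $\|F_{nj}\|^2$ at $(\theta_{nj},F_{nj}/\|F_{nj}\|)$. For an orthonormal basis $(\varphi_l)$ of $L^2(B)$,

$$\int\sum_{l>N}\langle F,\varphi_l\rangle^2\,dP_n\ \xrightarrow[n\to\infty]{}\ 1-\sum_{l\le N}\langle k,\varphi_l\otimes\varphi_l\rangle.$$

By Mercer's trace formula the right side tends to zero as $N\to\infty$. Thus the tails are uniformly small and $(P_n)$ is tight. Let $(\theta,F)$ have the law of a weak limit. Every point in the support of that law is a limit of atoms of $P_n$, which proves (ii).

Weak convergence gives $\mathbb E[\langle F,\varphi\rangle\langle F,\varphi'\rangle]=\langle k,\varphi\otimes\varphi'\rangle$. Let $F^\delta(x)$ be the average of $F$ over the points of $B$ within distance $\delta$ of $x$. Then $\mathbb E[F^\delta(x)F^{\delta'}(y)]\to k(x,y)$ uniformly as $\delta,\delta'\to0$. So $F^\delta(x)$ is Cauchy in $L^2(\mathbb P)$, uniformly in $x$, and along one rapidly decreasing sequence of radii it converges almost surely for each $x$. By Lebesgue's differentiation theorem, the limit is a version of $F$. It satisfies (i). ∎

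We will repeatedly use the following standard consequence of Lusin's theorem.

**(T)** If $G_n\to G$ in measure on a bounded measurable set $E$, and affine maps $T_n$ converge to an invertible $T$, then $G_n\circ T_n\to G\circ T$ in measure on $T^{-1}E$.

### C.3 Case 1: Two Directions Survive

Suppose that, for some $x_0\in B$, the line $\mathbb R\theta$ is not almost surely constant on the event $\{F(x_0)\ne0\}$. The conditional law of $\theta$ then has two nonparallel vectors in its support. Invertible linear changes of variables preserve (2) and type (I), so we may take these vectors to be $e_1$ and $e_2$. Put $\beta=2^{-d-8}$.

**Lemma 5.** *There are a cube $R_0$ about $x_0$ and a subsequence with the following property. Each dyadic subcube $R$ of $R_0$ has a subset $E_R$, with $|R\setminus E_R|\le\beta|R|$, and constants $c_{nR}$ such that $\log u_n-c_{nR}$ converges in measure on $E_R$ to a function of modulus at most $1$.*

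*Proof.* Let $\eta>0$ be small. Implied constants depend only on $d$. The events $\mathcal E_i=\{|\theta-e_i|<\eta,\ F(x_0)\ne0\}$, $i=1,2$, have positive probability. Choose $R_0$ so small that

$$\mathbb E\big(F(x)-F(x_0)\big)^2<\eta^3\min_i\mathbb E[\mathbf 1_{\mathcal E_i}F(x_0)^2]\qquad(x\in R_0).$$

Fix $R$. With positive probability, $\mathcal E_i$ occurs and the mean of $(F/F(x_0)-1)^2$ over $R$ is at most $\eta^3$. Choose such realizations satisfying Lemma 4(ii), divide each by its value at $x_0$, and call them $(\theta^i,F^i)$. By Chebyshev's inequality, $|F^1-1|\le\eta$ and $|F^2-1|\le\eta$ on a set $E\subset R$ with $|E|\ge(1-2\eta)|R|$.

Let $F_n^i=f_n^i(\theta_n^i\cdot x)/u_n\to F^i$, and put $T_nx=(\theta_n^1\cdot x,\theta_n^2\cdot x,x_3,\dots,x_d)$. The limit $T$ of these maps is within $O(\eta)$ of the identity. So $TE$ fills all but a fraction $O(\eta)$ of a translate $R^*$ of $R$. By (T), along a subsequence, $f_n^1(\xi_1)/f_n^2(\xi_2)$ converges for almost every $\xi\in TE$ to a value $1+O(\eta)$.

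By Fubini's theorem, we can fix $\xi_2=\xi_2^*$ so that this convergence holds for all $\xi_1$ in a set $W$ filling all but a fraction $O(\eta)$ of the first edge of $R^*$. Put $c_{nR}=\log|f_n^2(\xi_2^*)|$. By (T) again,

$$e^{-c_{nR}}u_n(x)=\frac{|f_n^1(\theta_n^1\cdot x)|}{|f_n^2(\xi_2^*)|\,|F_n^1(x)|}$$

converges in measure to $1+O(\eta)$ on $E_R=E\cap\{\theta^1\cdot x\in W\}$. Also $|R\setminus E_R|=O(\eta)|R|$. Take $\eta$ small and diagonalize over the countably many cubes. ∎

**Convergence of the envelopes.** If $R'$ is a child of $R$, then $|E_R\cap E_{R'}|>0$, so $c_{nR'}-c_{nR}$ converges. Multiply $u_n$ and the profiles by constants so that $c_{nR_0}=0$. Then $c_{nR}\to c_R$ for every $R$.

The union of the sets $E_R$ has full measure in $R_0$, by the density theorem. Hence $\log u_n$ converges in measure on $R_0$ to a finite function $g$, and

$$|g-c_R|\le1\ \text{ on }E_R,\qquad|c_R-c_{R'}|\le2\ \text{ whenever }|E_R\cap E_{R'}|>0.$$

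**Integrability.** The *successors* of $R$ are the maximal dyadic cubes $R'\subset R$ with $|R'\setminus E_R|>|R'|/2$. They cover $R\setminus E_R$ up to a null set, and their total measure is at most $2\beta|R|$. If $R''$ is the parent of a successor $R'$, then $E_{R''}$ meets both $E_R$ and $E_{R'}$ in positive measure. So $|c_{R'}-c_R|\le4$.

Iterate this construction from $R_0$. The cubes of generation $j$ have total measure at most $(2\beta)^j|R_0|$ and satisfy $c_R\le4j$. Almost every point lies in $E_R$ for a cube $R$ of some generation. Therefore $u=e^g$ satisfies

$$\int_{R_0}u\le|R_0|\sum_{j\ge0}e^{4j+1}(2\beta)^j<\infty.$$

**Conclusion.** For a realization as in Lemma 4(ii), $f_n(\theta_n\cdot x)=u_nF_n\to uF$ in measure on $R_0$. Applying (T) to rotations that tend to the identity gives $f_n(\theta\cdot x)\to uF$ in measure. Thus $uF$ agrees almost everywhere with a function of $\theta\cdot x$, and $k$ has type (I) on the interior of $R_0$.

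### C.4 Case 2: All Directions Merge

Now suppose that, for every $x\in B$, the line $\mathbb R\theta$ is almost surely constant on $\{F(x)\ne0\}$. Since $k>0$, any two of these events intersect with positive probability, so the line does not depend on $x$. Since $\|F\|=1$, it contains $\theta$ almost surely.

Take this line as the $t$-axis. Work on a product $I\times D\subset B$ of an interval and a ball. Translation in $z$ preserves type (II), so we may center $D$ at $0$. The approximants in Lemma 4(ii) can now be written as $f_n(t+a_n\cdot z)/u_n$, with $a_n\to0$.

**An identity without the envelope.** Take three realizations $F^0,F^1,F^2$ as in Lemma 4(ii). By (T), we may compose all their approximants with the shear $(t,z)\mapsto(t-a_n^0\cdot z,z)$, and so assume $a_n^0=0$. Suppose that $\zeta_n^i\to\zeta^i$ and that $a_n^1\cdot\zeta_n^1=a_n^2\cdot\zeta_n^2=:s_n$. Then, for almost all $(t,z,z')$ such that the arguments lie in $I\times D$,

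$$F^1(z+\zeta^1)F^0(z)\,F^2(z')F^0(z'+\zeta^2)=F^1(z)F^0(z+\zeta^1)\,F^2(z'+\zeta^2)F^0(z'),\tag{8}$$

where the common first argument $t$ is omitted.

To prove (8), evaluate the approximants at the four points

$$(t,z+\zeta_n^1),\quad(t+s_n,z),\quad(t+s_n,z'),\quad(t,z'+\zeta_n^2).$$

The two sides have the same denominator, and both numerators equal

$$f_n^1(t+s_n+a_n^1\cdot z)\,f_n^2(t+s_n+a_n^2\cdot z')\,f_n^0(t)\,f_n^0(t+s_n).$$

Since $s_n\to0$, (T) gives (8).

**Step 1: the features are exponential on each slice.** Let $F^0,F^1$ be independent copies of $F$, and take $F^2=F^1$ and $\zeta^1=\zeta^2=\zeta$. By Fubini's theorem and continuity in probability, (8) holds almost surely for *every* choice of $t,z,z',\zeta$ in its range. Put $z'=z+\zeta$ and integrate out $F^0$. For points $x,y$ with the same $t$ and with midpoint $\bar x$, we obtain

$$F(x)F(y)=\frac{k(x,y)}{k(\bar x,\bar x)}\,F(\bar x)^2\quad\text{almost surely.}\tag{9}$$

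Thus $F(\bar x)\ne0$ implies $F(x)F(y)>0$. Of two nearby points in a slice, each is the midpoint of the other and a third point. So, up to null sets, the event $\{F(t,z)\ne0\}$ does not depend on $z$. Put $f(t)=F(t,0)$ and $\Omega_t=\{f(t)\ne0\}$. This event has positive probability.

On $\Omega_t$ let $\Lambda(z)=\log(F(t,z)/f(t))$. By (9), the quantity $\Lambda(z)+\Lambda(z')-2\Lambda(\frac{z+z'}2)$ is deterministic. The difference of two independent copies of $\Lambda$ is therefore midpoint-affine. It vanishes at $0$ and is continuous in probability, so it is linear.

Put $v(t)=(\Lambda(\rho e_l)/\rho)_{l\le d-1}$ for a small fixed $\rho$. Then $\Lambda(z)-v(t)\cdot z$ takes the same value on two independent copies, so it is deterministic. Hence

$$F(t,z)=H(t,z)\,f(t)\,e^{v(t)\cdot z}\quad\text{almost surely,}\tag{10}$$

where $H>0$ is deterministic and we set $v(t)=0$ off $\Omega_t$. Continuity of $F$ in probability gives, as $t'\to t$,

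$$\mathbb P(\Omega_t\setminus\Omega_{t'})\to0,\qquad v(t')\to v(t)\text{ in probability on }\Omega_t.\tag{11}$$

It follows that $H$ is continuous.

**Step 2: different slices are affinely related.** Take three independent copies. For each $n$, choose a hyperplane of $\mathbb R^{2d-2}$ on which $a_n^1\cdot\zeta^1=a_n^2\cdot\zeta^2$. A subsequence of these converges to a hyperplane $\Pi$, which depends on the three realizations but not on $t$.

Substitute (10) into (8), with $(\zeta^1,\zeta^2)$ running through a basis of $\Pi$ made of short vectors. For almost every $t$ with $f^0(t)f^1(t)f^2(t)\ne0$, we get

$$V(t):=\big(v^1(t)-v^0(t),\ v^0(t)-v^2(t)\big)\perp\Pi.$$

Consequently $V(t)$ and $V(t')$ are almost surely linearly dependent when all three copies lie in $\Omega_t\cap\Omega_{t'}$. Fubini's theorem gives this for almost every $(t,t')$, and (11) extends it to every $(t,t')$.

Suppose that $v(t)$ is not almost surely constant on $\Omega_t\cap\Omega_{t'}$. Fix a typical pair of realizations in this event with $v^1(t)\ne v^0(t)$. Then $V(t')=\lambda V(t)$, and the first block determines $\lambda$ independently of the third copy. So there are a deterministic scalar $\lambda$ and vector $c$ with

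$$v(t')=\lambda v(t)+c\quad\text{almost surely on }\Omega_t\cap\Omega_{t'}.\tag{12}$$

**Step 3: gluing the slices.** If $v(t)$ is almost surely constant on $\Omega_t$ for every $t$, then its value is continuous in $t$ by (11). It can be absorbed into $H$, which gives type (II) with $\gamma=0$.

Otherwise fix $t_0$ such that $v(t_0)$ is nonconstant on $\Omega_{t_0}$. By (11), we can shrink $I$ around $t_0$ so that $v(t_0)$ and $v(t)$ are both nonconstant on $\Omega_{t_0}\cap\Omega_t\cap\Omega_{t'}$, for all $t,t'\in I$. By (12),

$$v(t)=\gamma(t)v(t_0)+c(t)\quad\text{on }\Omega_{t_0}\cap\Omega_t,\qquad\gamma(t)\ne0.$$

Define $a_t=(v(t)-c(t))/\gamma(t)$ on all of $\Omega_t$. By (12), $a_{t'}=\lambda a_t+c$ on $\Omega_t\cap\Omega_{t'}$ for some $\lambda$ and $c$. On the triple intersection, $a_t$ and $a_{t'}$ both equal the nonconstant vector $v(t_0)$. Therefore $\lambda=1$ and $c=0$.

The vectors $a_t$, for $t$ in a countable dense set, thus glue to one random vector $a$. By (11), the corresponding events cover every $\Omega_t$ up to a null set. Hence $v(t)=\gamma(t)a+c(t)$ on $\Omega_t$ for every $t\in I$. Since $a$ is nonconstant on $\Omega_t$, (11) implies that $\gamma$ and $c$ are continuous.

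Now (10) has type (II), with envelope $H(t,z)e^{c(t)\cdot z}$. This completes the proof of Theorem 2. ∎

## D Proofs of the Corollaries

Here *meromorphic* means a quotient of entire functions that are real at real points.

### D.1 Proof of Corollary 1

Let $k\ne0$ be approximable on some ball. By Theorem 2, there is a ball $B$ on which $k(x,y)=\mathbb E[G(x)G(y)]$, with $G=hF$ and $F$ of type (I) or (II).

In the reproducing kernel Hilbert space of $k$ we have $k(\cdot,x)=\sum_\alpha\Phi_\alpha x^\alpha$, where $\|\Phi_\alpha\|^2$ is the coefficient of $x^\alpha y^\alpha$ in $k$. Cauchy's estimates give $\sum_\alpha\|\Phi_\alpha\|R^{|\alpha|}<\infty$ for all $R$. By analyticity, the sections $k(\cdot,x)$ with $x\in B$ span a dense subspace. So $k(\cdot,x)\mapsto G(x)$ extends to an isometry into $L^2(\mathbb P)$. Applying it to the series gives a version of $G$ that is almost surely entire and represents $k$ on all of $\mathbb R^d$.

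**Type (I).** Suppose that two nonzero realizations $G^1,G^2$ have nonparallel directions. Then $G^1/G^2=f^1(\theta^1\cdot x)/f^2(\theta^2\cdot x)$ almost everywhere on $B$. Restrict this identity to a generic line on which $\theta^2\cdot x$ is constant. It follows that $f^1$ agrees almost everywhere on an interval with a meromorphic function $\tilde f$. Put $v=\tilde f(\theta^1\cdot x)/G^1$, which equals $u/h$ almost everywhere on a smaller ball. If instead all nonzero realizations have parallel directions, put $v=1/G^1$ for one of them.

In both cases, $vG$ is almost surely a ridge function on a small ball. By analytic continuation it is invariant under all translations orthogonal to $\theta$. Thus, off the zeros of the numerator and denominator of $v$, the kernel has type (I) with $u=1$ and $h=1/v$.

**Type (II).** If $a$ is almost surely constant on $\{G\not\equiv0\}$, the choice $v=1/G^1$ applies again. Otherwise choose nonzero realizations $G^0,G^1$ with $a^0\ne a^1$. On $B$, away from the zeros of $G^0$,

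$$\nabla_z(G/G^0)=\gamma(t)\,(a-a^0)\,G/G^0.$$

Taking $G=G^1$ shows that $\gamma$ agrees on an interval with a meromorphic function. With this extension of $\gamma$, the identity holds globally. Hence $(G/G^0)e^{-\gamma(t)(a-a^0)\cdot z}$ does not depend on $z$. Off the zeros of $G^0$ and the poles of $\gamma$, the kernel has type (II) with $h=G^0$.

Theorem 2(a) completes the proof. ∎

### D.2 Proof of Corollary 2

**Sufficiency.** The kernel $\alpha+\beta\,x\cdot y$ has the form (2). For $\omega\sim\mathcal N(0,\lambda I)$, the Gaussian identity behind Performer [3] gives

$$\mathbb E[\cosh(\omega\cdot x)\cosh(\omega\cdot y)]=e^{\lambda(|x|^2+|y|^2)/2}\cosh(\lambda x\cdot y),$$

and the same formula holds for $\sinh$. The two envelopes coincide, so nonnegative combinations have type (I).

**Necessity.** Restricting to a plane through the origin and the center of the ball, we may assume $d=2$. Let $g\not\equiv0$, and put $q=g'/g$ and $s=g''/g=q'+q^2$. It suffices to show that $s$ is constant. The constant is then nonnegative, and solving $g''=sg$ gives the stated forms. We treat the two outcomes of Section D.1.

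*Type (II).* On a small ball where $k>0$, we have

$$g(t^2+zz')=h(t,z)\,h(t,z')\,M_t(z+z')$$

for some continuous $M_t$. Take logarithms of absolute values and apply $\partial_z\partial_{z'}(\partial_z-\partial_{z'})$ in the sense of distributions. This gives $2q'(\sigma)+(\sigma-t^2)q''(\sigma)=0$ on an open set of pairs $(\sigma,t)$. Varying $t$ shows $q''=0$, and then $q'=0$. So $s$ is constant.

*Type (I), with $u=1$ and $h=1/v$ meromorphic.* The kernel $v(x)v(y)g(x\cdot y)$ is a mixture of products $f(\theta\cdot x)f(\theta\cdot y)$. It is therefore annihilated by $\partial_{x_1}\partial_{y_2}-\partial_{x_2}\partial_{y_1}$. Write

$$x\wedge y=x_1y_2-x_2y_1,\qquad\sigma=x\cdot y,\qquad p=\nabla v/v,\qquad\tau(x)=p(x)\wedge x.$$

The equation becomes the identity of meromorphic functions

$$p(x)\wedge p(y)+q(\sigma)\big(\tau(x)-\tau(y)\big)=s(\sigma)\,x\wedge y.\tag{13}$$

Along all but finitely many lines through the origin, $p$ has a Laurent expansion $\sum_{j\ge-1}p_j$, with $p_j$ rational and homogeneous of degree $j$. Correspondingly, $\tau=\sum_{l\ge0}\tau_l$ with $\tau_l=p_{l-1}\wedge x$. Write $q=\sum_{j\ge-1}q_j\sigma^j$ and $s=\sum_{j\ge-2}s_j\sigma^j$. Comparing the terms of bidegree $(i,j)$ in (13) gives

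$$p_i(x)\wedge p_j(y)=-q_j\sigma^j\tau_{i-j}(x)\qquad(i>j\ge-1),\tag{14}$$

$$p_j(x)\wedge p_j(y)+q_j\sigma^j\big(\tau_0(x)-\tau_0(y)\big)=s_{j-1}\sigma^{j-1}x\wedge y\qquad(j\ge-1).\tag{15}$$

The *rank* of a kernel is the dimension of the span of its sections. Each $p_i(x)\wedge p_j(y)$ has rank at most two. The kernel $\sigma^j$ has rank $j+1$ for $j\ge0$, and infinite rank for $j=-1$. The kernel $\sigma^2x\wedge y$ has rank four, because $4\cos^2\varphi\sin\varphi=\sin\varphi+\sin3\varphi$.

Suppose first that $\tau_l\ne0$ for some $l\ge1$. Comparing ranks in (14), with $i=j+l$, gives $q=q_0+q_1\sigma$. Then $s_2=q_1^2$, and (15) with $j=3$ reads $p_3(x)\wedge p_3(y)=q_1^2\sigma^2x\wedge y$. Comparing ranks again gives $q_1=0$, so $s$ is constant.

Suppose now that $\tau_l=0$ for all $l\ge1$. Then $p_j(x)=\pi_j(x)x$ for $j\ge0$, with scalar $\pi_j$, and (14) gives $p_i(x)\wedge p_j(y)=0$ for $i\ne j$. There are two possibilities.

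- Some $p_j$ with $j\ge0$ is nonzero. Its values span the plane, so all other $p_i$ vanish. Then (13) gives $s(\sigma)=\pi_j(x)\pi_j(y)$. By homogeneity $s=s_{j-1}\sigma^{j-1}$, and rank one forces $j=1$.
- We have $p=p_{-1}$. Multiply (15) by $\sigma^{1-j}$ and evaluate at a generic orthogonal pair $x,y$. The left side vanishes for every $j\ge-1$, so $s=0$.

In every case $s$ is constant. ∎
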